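\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\M}{M_{\lambda,p}}

\title{Stability of the Borell-Brascamp-Lieb Inequality Below\\
the Critical Exponent: The Equimeasurable Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Borell-Brascamp-Lieb inequality in $\R^n$ requires a mean of order $p\geq-1/n$. For two equimeasurable functions, and in particular for two equal functions, it holds for every $p<0$, and equality still forces them to be translates of one $p$-concave function. We determine the exponents $p<0$ for which each half of this rigidity statement is stable in $L^1$. A small deficit forces the functions to be close to translates of each other if and only if $1+(n-1)p>0$, and then a square root estimate holds. It forces them to be close to $p$-concave functions if and only if $p\notin[-1,-1/n]$, and then a linear estimate holds. Thus the stability of $p$-concavity is lost at the critical exponent, but returns for $p<-1$. For $p\leq-1/(2n)$ we also find the best constant in the linear estimate in terms of $p$ and the ratio $R$ between the largest and smallest positive values of the function, up to factors depending only on $n$ and the interpolation parameter. It grows like $\log R$ at the ends of $[-1,-1/n]$, and like an explicit power of $R$ in between.
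\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Once the equality cases of a geometric inequality are known, one asks whether near equality forces proximity to them. For the Brunn-Minkowski inequality and its functional versions, Figalli, van Hintum and Tiba \cite{FvHT23,FvHT25} answered this question with the optimal exponents. Their functional results reach down to the exponent at which the inequality ceases to hold for general pairs of functions. This paper concerns a class of pairs for which the inequality survives past that exponent.

\subsection{The Brunn-Minkowski inequality}

For sets $A,B\subset\R^N$ of equal positive volume and $\lambda\in(0,1/2]$, the Brunn-Minkowski inequality reads $|\lambda A+(1-\lambda)B|\geq|A|$. The first quantitative stability result for arbitrary sets in all dimensions is due to Figalli and Jerison \cite{FJ17}. The sharp result is the following \cite[Theorems 1.3 and 1.4]{FvHT23}.\footnote{We write $O_m(a)$, $\Omega_m(a)$ and $\Theta_m(a)$ for a quantity bounded above, below, or on both sides by positive multiples of $a$, with factors depending only on $m$. Sumsets are measured with outer Lebesgue measure, and $\co$ denotes the convex hull.}

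\begin{thm}\label{BM}
Let $A,B\subset\R^N$ be measurable with $0<|A|=|B|<\infty$, and let $\lambda\in(0,1/2]$. Suppose that $|\lambda A+(1-\lambda)B|\leq(1+\delta)|A|$, where $\delta\geq0$ is smaller than a positive constant depending on $N$ and $\lambda$. Then
$$|\co(A)\setminus A|+|\co(B)\setminus B|=O_{N,\lambda}(\delta)|A|.$$
Moreover, some convex set of volume at most $\big(1+O_{N,\lambda}(\sqrt\delta)\big)|A|$ contains $A$ and a translate of $B$.
\end{thm}

The case $A=B$ was proved earlier by van Hintum, Spink and Tiba \cite{vHST22}.

\subsection{The Borell-Brascamp-Lieb inequality}

For $p\neq0$, let $\M(a,b)=(\lambda a^p+(1-\lambda)b^p)^{1/p}$ if $ab>0$, and $\M(a,b)=0$ otherwise. For $p=0$ one takes the geometric mean. Consider integrable functions $f,g,h\colon\R^n\to\R_{\geq0}$ with
\begin{equation}\label{hyp}
h(\lambda x+(1-\lambda)y)\geq\M(f(x),g(y))\qquad\text{for all }x,y\in\R^n.
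\end{equation}
Borell \cite{Bor75} and Brascamp and Lieb \cite{BL76} showed that if $p\geq-1/n$ and $\int f=\int g$, then $\int h\geq\int f$.

Our results concern $p<0$. In that range, $\ell\colon\R^n\to[0,\infty]$ is called \emph{$p$-concave} if $\ell^p\colon\R^n\to[0,\infty]$ is convex, and we write
$$\dist_p(f):=\inf\left\{\int_{\R^n}|f-\ell|\,dx:\ \ell\text{ is $p$-concave}\right\}.$$
Both \eqref{hyp} and $p$-concavity become weaker as $p$ decreases.

Following work of several authors, including \cite{GS17,RS17,BFR23}, sharp stability was obtained in \cite{FvHT25}. It is derived there from two statements.

\begin{thm}[\cite{FvHT25}]\label{FHT}
Let $p>-1/n$, let $f,g,h$ satisfy \eqref{hyp}, and suppose that $\int f=\int g$ and $\int h=(1+\delta)\int f$. Then $f$ is within $O_{n,\lambda,p}(\sqrt\delta)\int f$ of a translate of $g$ in $L^1$. If $f=g$, then $f$ is within $O_{n,\lambda,p}(\delta)\int f$ of a $p$-concave function.
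\end{thm}

Machado and Ramos \cite{MR26} have since given a simpler proof of square root stability for $p=0$. Linear estimates for the arithmetic mean on a compact convex domain go back to \cite{vHST23}.

In the second half of Theorem~\ref{FHT}, the restriction on $p$ has no evident reason. If $f=g$, then $h\geq f$ whatever the value of $p$. More generally, suppose that $f$ and $g$ are \emph{equimeasurable}, i.e., $|\{f\geq y\}|=|\{g\geq y\}|$ for all $y>0$. Then \eqref{hyp} and the Brunn-Minkowski inequality give $|\{h\geq y\}|\geq|\{f\geq y\}|$, so that $\int h\geq\int f$ for every $p$. Rigidity persists too: for every $p<0$, equality forces $f$ and a translate of $g$ to agree a.e.\ with one $p$-concave function (see Remark~\ref{equality}). This leads to the following question.
\begin{quote}
\emph{For equimeasurable functions, which parts of Theorem~\ref{FHT} survive when $p\leq-1/n$?}
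\end{quote}
The equality cases for general pairs at $p=-1/n$ were found by Dubuc \cite{Dub77}, and variants of the inequality for $p<-1/n$ were proved by Dancs and Uhrin \cite{DU80}. We know of no earlier stability result for $p<-1/n$.

\subsection{Main results}

Throughout, $n\geq1$ and $\lambda\in(0,1/2]$.

\begin{defn}
A \emph{$(\lambda,p)$-triple} consists of integrable functions $f,g,h\colon\R^n\to\R_{\geq0}$ such that
\begin{itemize}
\item $f$ and $g$ are equimeasurable, with $\int f>0$, and
\item condition \eqref{hyp} holds.
\end{itemize}
Its \emph{deficit} is the number $\delta\geq0$ given by $\int h=(1+\delta)\int f$.
\end{defn}

Our main result is that linear stability holds on two separate ranges of exponents.

\begin{thm}\label{main}
Let $p\in(-\infty,-1)\cup(-1/n,0)$. Every $(\lambda,p)$-triple with deficit $\delta$ satisfies
$$\dist_p(f)+\dist_p(g)=O_{n,\lambda,p}(\delta)\int_{\R^n}f\,dx.$$
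\end{thm}

Between the two ranges, stability fails as badly as it can. The deficit may be arbitrarily small while no $p$-concave function approximates $f$ noticeably better than the zero function.

\begin{thm}\label{failure}
For every $\varepsilon>0$ there are bounded, compactly supported functions $f,h$ such that, simultaneously for all $p\in[-1,-1/n]$,
\begin{itemize}
\item $(f,f,h)$ is a $(\lambda,p)$-triple with deficit at most $\varepsilon$, and
\item $\dist_p(f)\geq(1-\varepsilon)\int_{\R^n}f\,dx$.
\end{itemize}
\end{thm}

By monotonicity in $p$, these two theorems describe exactly how much concavity a small deficit guarantees.

\begin{cor}
Let $p'\leq p<0$. If $p>-1/n$ or $p'<-1$, then every $(\lambda,p)$-triple satisfies $\dist_{p'}(f)=O_{n,\lambda,p,p'}(\delta)\int f$. In all other cases there are $(\lambda,p)$-triples with $f=g$, $\delta\to0$ and $\dist_{p'}(f)/\int f\to1$.
\end{cor}

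The other half of Theorem~\ref{FHT} has a threshold of its own.

\begin{thm}\label{translation}
Let $p<0$.
\begin{itemize}
\item[(i)] If $1+(n-1)p>0$, then every $(\lambda,p)$-triple with deficit $\delta$ satisfies
$$\inf_{v\in\R^n}\int_{\R^n}|f(x)-g(x-v)|\,dx=O_{n,\lambda,p}\big(\sqrt\delta\big)\int_{\R^n}f\,dx.$$
\item[(ii)] If $1+(n-1)p\leq0$, then there are $(\lambda,p)$-triples with arbitrarily small deficit, and with $f,g$ both $p$-concave, for which this infimum is at least $\frac14\int f$.
\end{itemize}
\end{thm}

Thus for $n\geq2$ all four possible behaviours occur.
\begin{center}
\begin{tabular}{c|c|c}
&close to translates of each other&close to $p$-concave functions\\\hline
$-1/n<p<0$&yes&yes\\
$-1/(n-1)<p\leq-1/n$&yes&no\\
$-1\leq p\leq-1/(n-1)$&no&no\\
$p<-1$&no&yes
\end{tabular}
\end{center}

Finally, we measure the failure in Theorem~\ref{failure}. For $1\leq R<\infty$, let $S_{n,\lambda,p}(R)$ be the least constant $S$ such that $\dist_p(f)\leq S\delta\int f$ for all $(\lambda,p)$-triples in which $f$ takes values in $\{0\}\cup[1/R,1]$. Let $S_{n,\lambda,p}(\infty)$ be the least such constant when the values of $f$ are unrestricted. Put $q:=-1/p$ and
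\begin{equation}\label{IJ}
I(s):=\int_1^su^{q-2}\,du,\qquad J(s):=\int_1^su^{n-q-1}\,du.
\end{equation}
Since $I$ and $J$ are continuous, strictly increasing, and vanish at $1$, there are unique $T_1,T_2\geq1$ and $m=m_{n,p}(R)\geq0$ with
\begin{equation}\label{mdef}
T_1T_2=R^{1/q},\qquad I(T_1)=J(T_2)=m.
\end{equation}

\begin{thm}\label{sharp}
For $p\leq-1/(2n)$ and $1\leq R<\infty$,
$$S_{n,\lambda,p}(R)=\Theta_{n,\lambda}\big(1+m_{n,p}(R)\big).$$
In particular, for $2\leq R<\infty$,
$$S_{n,\lambda,p}(R)=\begin{cases}
\Theta_{n,\lambda}(\log R)&\text{if }p\in\{-1,-1/n\},\\[1mm]
\Theta_{n,\lambda,p}\Big(R^{\frac{(1+p)(1+np)}{(n-1)p}}\Big)&\text{if }-1<p<-1/n,
\end{cases}$$
and if $p\leq-1/(2n)$ is at distance $\zeta>0$ from $[-1,-1/n]$, then $S_{n,\lambda,p}(\infty)=\Theta_{n,\lambda}(1+1/\zeta)$.
\end{thm}

\begin{rmk}
For $p>-1/n$, Theorem~\ref{translation}(i) and the case $f=g$ of Theorem~\ref{main} are contained in Theorem~\ref{FHT}, which we do not use. The only stability result we rely on is Theorem~\ref{BM}, and when $f=g$ its special case \cite{vHST22} suffices. The usual examples for sets show that the power of $\delta$ is optimal in Theorem~\ref{main} (a cube with a small central hole) and, for $n\geq2$, in Theorem~\ref{translation}(i) (two nearby boxes of equal volume). We do not determine the optimal dependence of the constants on $n$ and $\lambda$.
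\end{rmk}

\subsection{Proof of Theorems~\ref{main} and~\ref{sharp}}

Both theorems follow from a pair of matching bounds.

\begin{prop}\label{upper}
Let $p<0$ and $1\leq R<\infty$. If $(f,g,h)$ is a $(\lambda,p)$-triple with deficit $\delta$ and $f$ takes values in $\{0\}\cup[1/R,1]$, then
$$\dist_p(f)=O\big(1+m_{n,p}(R)\big)\,\delta\int_{\R^n}f\,dx,$$
where the implied constant depends only on $n$, $\lambda$ and $\max\{q,2n\}$. The same statement holds for $g$.
\end{prop}

\begin{prop}\label{lower}
For $p\leq-1/(2n)$ and $1\leq R<\infty$ we have $S_{n,\lambda,p}(R)=\Omega_{n,\lambda}(1+m_{n,p}(R))$, even if only triples with $f=g$ are allowed.
\end{prop}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{sharp}]
For $0<y<z$, let $\phi(u):=\min\{u,z\}\mathbf 1_{\{u\geq y\}}$. A mean of two numbers in $[y,z]$ lies in $[y,z]$. Hence if $(f,g,h)$ is a $(\lambda,p)$-triple and $y$ is small, so is
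\begin{equation}\label{trunc}
(\phi\circ f,\ \phi\circ g,\ \phi\circ h).
\end{equation}
These functions converge to $f,g,h$ in $L^1$ as $y\to0$ and $z\to\infty$, and $\dist_p$ is homogeneous and $1$-Lipschitz on $L^1$. Thus $S_{n,\lambda,p}(\infty)=\sup_RS_{n,\lambda,p}(R)$, and Proposition~\ref{upper} holds for all triples with $m_{n,p}(R)$ replaced by
$$\lim_{R\to\infty}m_{n,p}(R)=\min\{I(\infty),J(\infty)\}.$$
This limit is $1/(1-q)$ for $q<1$ and $1/(q-n)$ for $q>n$, which proves Theorem~\ref{main}.

The first assertion of Theorem~\ref{sharp} combines the two propositions. The last follows because, for $q\leq2n$ outside $[1,n]$, the limit is $\Theta_n(1+1/\zeta)$. For the middle one, rewrite \eqref{mdef} as
$$\big(1+(q-1)m\big)^{\frac1{q-1}}\big(1+(n-q)m\big)^{\frac1{n-q}}=R^{1/q},$$
where the first factor means $e^m$ if $q=1$, and the second means $e^m$ if $q=n$. For $q\in\{1,n\}$ this gives $1+m=\Theta_n(\log R)$. For $1<q<n$ it gives $1+m=\Theta_{n,p}(R^\gamma)$ with $\gamma=\frac{(q-1)(n-q)}{q(n-1)}=\frac{(1+p)(1+np)}{(n-1)p}$.
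\end{proof}

\subsection{Structure of the paper}

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:overview} outlines the arguments, and Section~\ref{sec:prelim} extracts what we need from Theorem~\ref{BM}. Proposition~\ref{upper} is proved in Section~\ref{sec:upper}, and Theorem~\ref{translation}(i) in Section~\ref{sec:translation}. Section~\ref{sec:examples} contains the three constructions that show sharpness.

\section{Notation}\label{sec:notation}

From now on $p<0$ and $q=-1/p$. Points of $\R^{n+1}$ are written $(x,t)$, and $t$ is called the \emph{height}. We put $e:=(0,1)$ and identify $v\in\R^n$ with $(v,0)$. Orthogonal projection along a vector $v\neq0$ is denoted by $\pi_v$. A point has $0$-dimensional measure $1$.

\begin{defn}
For $X\subset\R^{n+1}$, let $X_t:=\{x:(x,t)\in X\}$ and $X_{\leq s}:=X\cap\{t\leq s\}$. We call $X$ \emph{increasing} if $X_s\subset X_t$ whenever $s\leq t$. For measurable $X$, let
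$$\mu(X):=\int_0^\infty|X_t|\,q\,t^{-q-1}\,dt.$$
\end{defn}

\begin{defn}
The \emph{lift} of a function $f\geq0$ is the increasing set $F:=\{(x,t):t>0,\ f(x)\geq t^{-q}\}$. The lifts of $g$ and $h$ are denoted by $G$ and $H$.
\end{defn}

We have $\int f=\mu(F)$ and $\int|f-g|=\mu(F\triangle G)$. A $p$-concave function has a convex lift, and \eqref{hyp} is equivalent to
\begin{equation}\label{incl}
\lambda F+(1-\lambda)G\subset H.
\end{equation}
Conversely, an increasing Borel set $X\subset\{t>0\}$ defines the function $x\mapsto(\inf\{t:x\in X_t\})^{-q}$, whose lift agrees with $X$ up to a null set. This function is $p$-concave if $X$ is convex, and three sets satisfying \eqref{incl} define functions satisfying \eqref{hyp}.

\begin{defn}
For a $(\lambda,p)$-triple, let
$$\Delta:=\int h-\int f,\qquad a(s):=|F_{\leq s}|=|G_{\leq s}|,\qquad d(s):=\int_0^s\big(|H_t|-|F_t|\big)\,dt.$$
\end{defn}

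Both $a$ and $d$ are finite. They are nondecreasing, since $|H_t|\geq|F_t|=|G_t|$ for all $t$.

\section{Proposition~\ref{upper} and Theorem~\ref{translation}: structure of the proofs}\label{sec:overview}

Applying Brunn-Minkowski stability to truncations of the functions, and comparing the translations found at neighbouring levels, are ideas from \cite{FvHT25}. Working with pieces of the epigraph and discarding the vertical part of the translation appears, for $p=0$, in \cite{MR26}. The main new point here is the construction of the $p$-concave function. As observed in \cite{FvHT25}, it cannot in general be the $p$-concave hull of $f$, and it is obtained there from a variational shaving procedure. We build it explicitly, in the following steps.

\begin{enumerate}
\item Theorem~\ref{BM} gives nested convex sets $K^j$ that approximate $F$ up to height $2^j$, with error $O(d(2^j))$ in Lebesgue measure. The task is to merge them into a single convex set.
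\item A disagreement between $K^j$ and $K^{j+1}$ can be resolved by enlarging $K^j$ to $K^{j+1}$. This creates errors at heights $t<2^j$, whose cross-sections decay at least like $t/2^j$ (Lemma~\ref{down}). Against the weight $t^{-q-1}$, this is integrable exactly when $q<1$.
\item It can also be resolved by cutting with supporting half-spaces of $K^j$. This creates errors at heights $t>2^j$, whose cross-sections grow at most like $(t/2^j)^n$ (Lemma~\ref{up}). This is integrable exactly when $q>n$.
\item We enlarge below height $T_1$ and cut above it. The two costs are $I(T_1)$ and $J(T_2)$, and \eqref{mdef} balances them.
\item In Theorem~\ref{translation}, a wrong translation at one height creates errors at greater heights. These are proportional to an $(n-1)$-dimensional projection of the cross-section, which explains the condition $q>n-1$.
\end{enumerate}

\section{Preliminary results}\label{sec:prelim}

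Fix a $(\lambda,p)$-triple. The first lemma says that the deficits at different scales add up.

\begin{lem}\label{sum}
For every $\rho\geq2$,
$$\sum_{j\in\mathbb Z}q\rho^{-j(q+1)}d(\rho^j)\leq2\Delta\qquad\text{and}\qquad\sum_{j\in\mathbb Z}q\rho^{-j(q+1)}a(\rho^j)\leq2\int f.$$
\end{lem}

Next we record a standard fact about translates of convex sets. Similar estimates are used in \cite{FvHT25}.

\begin{lem}\label{chord}
Let $X\subset\R^N$ be compact and convex, and let $v\neq0$ satisfy $X\cap(X+v)\neq\emptyset$. Then
$$\tfrac1N|v|\,|\pi_vX|\leq|X\setminus(X+v)|\leq|v|\,|\pi_vX|.$$
\end{lem}

We use Theorem~\ref{BM} only through the following statement.

\begin{lem}\label{local}
There is $\eta=\eta_{n,\lambda}>0$ such that the following hold whenever $d(s)<\eta\,a(s)$.
\begin{itemize}
\item[(a)] The closed convex hulls of $F_{\leq s}$ and of $G_{\leq s}$ are compact. Each has volume at most $a(s)+O_{n,\lambda}(d(s))$, and at most $2a(s)$.
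\item[(b)] There are $v\in\R^n$ and a compact convex set $P\subset\{0\leq t\leq s\}$ with
$$F_{\leq s}\subset P,\qquad G_{\leq s}\subset P+v,\qquad|P|\leq a(s)+O_{n,\lambda}\Big(\sqrt{a(s)d(s)}\Big).$$
\end{itemize}
\end{lem}

\begin{rmk}\label{equality}
If $\delta=0$, then $d\equiv0$. By (a), $F$ agrees a.e.\ with its convex hull. By (b), $G_{\leq s}$ agrees a.e.\ with a horizontal translate of $F_{\leq s}$ whenever $a(s)>0$. The translation does not depend on $s$, as a set of finite positive measure has no nonzero period. So $f$ and a translate of $g$ agree a.e.\ with one $p$-concave function.
\end{rmk}

\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{sum}]
For each $t>0$ we have $\sum_{j:\rho^j\geq t}q\rho^{-j(q+1)}\leq2qt^{-q-1}$. Integrate this against $|H_t|-|F_t|$ and against $|F_t|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{chord}]
For $y\in\pi_vX$, let $c(y)$ be the length of the chord of $X$ over $y$. Then $|X\setminus(X+v)|$ is the integral of $\min\{c,|v|\}$ over $\pi_vX$. This function is concave and nonnegative, with maximum $|v|$. The region under its graph therefore lies between a cone and a cylinder, both with base $\pi_vX$ and height $|v|$.
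\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}]
Write $a=a(s)$ and $d=d(s)$. By \eqref{incl}, $\lambda F_{\leq s}+(1-\lambda)G_{\leq s}$ is contained in $H_{\leq s}$, which has volume $a+d$. For small $\eta$, Theorem~\ref{BM} in $\R^{n+1}$ gives (a), since a convex set of finite positive volume is bounded. It also gives a compact convex set $K$ containing $F_{\leq s}$ and $G_{\leq s}-(v,\tau)$ for some $(v,\tau)$, with $|K|\leq a+\epsilon$ and $\epsilon=O_{n,\lambda}(\sqrt{ad})$. We take $\eta$ so small that $2\epsilon<a$.

It remains to remove $\tau$, which we may assume to be nonzero. The function $\psi(t):=|F_t|\mathbf 1_{\{t\leq s\}}$ is nondecreasing on $(-\infty,s]$. By equimeasurability,
$$a+\epsilon\geq|K|\geq\int_\R\max\{\psi(t),\psi(t+\tau)\}\,dt=a+\int_{s-|\tau|}^s\psi(t)\,dt.$$
Since $F$ is increasing, the last integral equals $|F_{\leq s}\setminus(F_{\leq s}-|\tau|e)|$. Hence $|K\setminus(K-|\tau|e)|\leq2\epsilon<|K|$, and Lemma~\ref{chord} gives $|\tau|\,|\pi_eK|\leq2(n+1)\epsilon$. The convex set $K+[0,\tau e]$ contains $F_{\leq s}$ and $G_{\leq s}-v$, and its volume is $|K|+|\tau|\,|\pi_eK|\leq a+(2n+3)\epsilon$. Let $P$ be its intersection with $\{0\leq t\leq s\}$.
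\end{proof}

\section{Proof of Proposition~\ref{upper}}\label{sec:upper}

In this section implied constants depend only on $n$, $\lambda$ and $\max\{q,2n\}$. We treat $f$. The triple enters only through Lemmas~\ref{sum} and~\ref{local}(a), so the proof for $g$ is identical. Put $T:=R^{1/q}$, so that $F\subset\{t\geq1\}$ and $F_t=F_T$ for $t\geq T$. Write
$$d_j:=d(2^j),\qquad\Delta_j:=q2^{-j(q+1)}d_j,\qquad\text{so that}\qquad\sum_j\Delta_j\leq2\Delta.$$

\subsection{Preliminary lemmas for Proposition~\ref{upper}}

We begin with the convex approximations at each scale.

\begin{lem}\label{hulls}
There are closed increasing convex sets $K^1\subset K^2\subset\dots\subset\{t\geq1\}$, each with bounded projection to $\R^n$ and each either empty or with nonempty interior, such that for all $j\geq1$
\begin{itemize}
\item[(i)] $K^{j+1}$ is the convex hull of $K^j$ and a subset of $\{t\geq2^j\}$, and
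\item[(ii)] $|(K^j\triangle F)_{\leq2^j}|=O(d_j)$, and consequently $|(K^{j+1}\setminus K^j)_{\leq2^j}|=O(d_{j+1})$.
\end{itemize}
\end{lem}

The next two lemmas describe how a change to a convex set spreads downwards and upwards.

\begin{lem}\label{down}
Let $\sigma>0$, and let $K\subset K'\subset\{t>0\}$ be closed increasing convex sets with bounded projections to $\R^n$. Suppose that $K'=\co(K\cup Z)$ for some $Z\subset\{t\geq\sigma\}$. Then the function
$$\varphi(t):=\frac{|K'_t\setminus K_t|}{(\sigma-t)^{n-1}}$$
is convex on $(-\infty,\sigma)$. Consequently, for $0<t\leq\sigma/4$,
$$|K'_t\setminus K_t|\leq2^{n+3}\,\frac t{\sigma^2}\,|(K'\setminus K)_{\leq\sigma}|.$$
\end{lem}

\begin{lem}\label{up}
Let $K\subset L\subset\R^{n+1}$ be closed increasing convex sets with bounded projections to $\R^n$. Suppose that $K$ has an interior point of height at most $\sigma$. Then there is a closed increasing convex set $L'$ with $K\subset L'\subset L$ and $L'_{\leq\sigma}=K_{\leq\sigma}$, such that
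$$t\mapsto\frac{|L_t\setminus L'_t|}{(t-\sigma)^n}\qquad\text{is nonincreasing on }(\sigma,\infty).$$
\end{lem}

\subsection{Gluing the scales together}

\begin{proof}[Proof of Proposition~\ref{upper}]
It suffices to find an increasing convex set $X\subset\{t\geq1\}$ with $\mu(X\triangle F)=O(1+m)\Delta$. Take the sets $K^j$ from Lemma~\ref{hulls}, and let
$$E:=\bigcup_{j\geq1}(K^j\triangle F)\cap\{2^{j-2}\leq t\leq2^j\}.$$
On the $j$th slab the density of $\mu$ is $O(q2^{-j(q+1)})$. Hence $\mu(E)=O(\sum_j\Delta_j)=O(\Delta)$. Since the $K^j$ are nested and $F\subset\{t\geq1\}$,
\begin{equation}\label{contained}
(F\setminus E)_{\leq2^j}\subset K^j\qquad\text{for all }j\geq1.
\end{equation}

\begin{clm}\label{lowpart}
For every $k\geq1$ we have $\mu\big((K^k\setminus F)_{\leq2^k}\big)=O(1+I(2^k))\Delta$.
\end{clm}

\begin{proof}[Proof of Claim]
Let $D^j:=(K^{j+1}\setminus K^j)_{\leq2^j}$. Consider a point of $K^k\setminus F$ with height in $[2^{i-1},2^i]$, where $1\leq i\leq k$. If it lies in $K^i$, then it lies in $E$. Otherwise it lies in $D^j$ for some $i\leq j<k$.

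The part of $D^j$ above height $2^{j-2}$ has $\mu$-measure $O(\Delta_{j+1})$ by Lemma~\ref{hulls}(ii). By Lemma~\ref{down} with $\sigma=2^j$, the rest has $\mu$-measure at most
$$O(2^{-2j}d_{j+1})\int_1^{2^j}q\,t^{-q}\,dt=O(\Delta_{j+1})\,I(2^j),$$
where we substituted $t=2^j/u$. Summing over $j<k$ proves the claim.
\end{proof}

If $q\leq1/2$, then $I\leq2$. In this case the claim and \eqref{contained} show that $X=\bigcup_kK^k$ satisfies $\mu(X\triangle F)=O(\Delta)$. Assume from now on that $q>1/2$.

Let $N\geq1$ be minimal with $2^{N-1}\geq T$, and let $k$ satisfy $2^{k-1}\leq T_1<2^k$. Then $1\leq k\leq N$, $2^k\leq2T_1$ and $2^{N-k}\leq4T_2$. The identities $I(2s)=I(2)+2^{q-1}I(s)$ and $J(4s)=J(4)+4^{n-q}J(s)$ give
\begin{equation}\label{balance}
I(2^k)+J(2^{N-k})=O(1+m).
\end{equation}

We construct closed increasing convex sets $K^N=L^N\supset L^{N-1}\supset\dots\supset L^k$ such that
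\begin{equation}\label{Lj}
K^j\subset L^j\qquad\text{and}\qquad L^j_t=K^j_t\quad\text{for }t<2^{j-1}.
\end{equation}
Suppose that $L^{j+1}$ has been constructed. If $K^j$ has a point of height less than $2^{j-1}$, then it has such an interior point. We then obtain $L^j$ by applying Lemma~\ref{up} to $K^j\subset L^{j+1}$ with $\sigma=2^{j-1}$. If $K^j$ has no such point, then neither has $K^N$, by Lemma~\ref{hulls}(i), and we set $L^j:=L^{j+1}$. In both cases \eqref{Lj} holds. Write $L:=L^k$.

\begin{clm}\label{allparts}
We have $\mu\big((L\triangle F)_{\leq2^N}\big)=O(1+m)\Delta$.
\end{clm}

\begin{proof}[Proof of Claim]
Consider first a point of $L\setminus F$ of height $t\leq2^N$. If $t<2^{k-1}$, it lies in $K^k\setminus F$ by \eqref{Lj}. If $2^{j-2}\leq t<2^{j-1}$ with $k<j\leq N$, it lies in $L^j$, hence in $K^j$, hence in $E$. If $t\geq2^{N-1}$, it lies in $K^N$ and again in $E$. Claim~\ref{lowpart} and \eqref{balance} therefore give the required bound for $L\setminus F$.

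Now consider a point of $(F\setminus L)_{\leq2^N}$ outside $E$. By \eqref{contained} it lies in $L^N$, so it lies in $Y^j:=L^{j+1}\setminus L^j$ for some $k\leq j<N$. As it is not in $K^j$, \eqref{contained} shows that its height exceeds $2^j$.

By \eqref{Lj}, we have $Y^j_s\subset K^{j+1}_s\setminus K^j_s$ for $s<2^j$. By Lemma~\ref{up}, we have $|Y^j_t|\leq(4t/2^j)^n|Y^j_s|$ whenever $\frac34\cdot2^j\leq s<2^j<t$. Averaging over $s$ and using Lemma~\ref{hulls}(ii), we get $|Y^j_t|=O(2^{-j(n+1)}d_{j+1})\,t^n$ for $t>2^j$. Hence
$$\mu\big(Y^j\cap\{2^j<t\leq2^N\}\big)\leq O(2^{-j(n+1)}d_{j+1})\int_{2^j}^{2^N}q\,t^{n-q-1}\,dt=O(\Delta_{j+1})\,J(2^{N-j}).$$
Sum over $k\leq j<N$ and use \eqref{balance}.
\end{proof}

It remains to deal with large heights. By averaging, there is $s\in[2^{N-1},2^N]$ with
$$2^{-(N-1)q}(1-2^{-q})\,|L_s\triangle F_s|\leq\mu\big((L\triangle F)_{\leq2^N}\big).$$
The set $X:=L\cap(L_s\times\R)$ is increasing and convex, and it agrees with $L$ up to height $s$. For $t\geq s$ we have $X_t=L_s$ and, as $s\geq T$, also $F_t=F_s$. Since $q>1/2$, we have $1-2^{-q}>1/4$, and we conclude that
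$$\mu(X\triangle F)\leq\mu\big((L\triangle F)_{\leq2^N}\big)+s^{-q}|L_s\triangle F_s|\leq5\mu\big((L\triangle F)_{\leq2^N}\big).$$
Claim~\ref{allparts} completes the proof.
\end{proof}

\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{hulls}]
Call $j\geq1$ \emph{good} if $d_j<\eta\,a(2^j)$, and \emph{bad} otherwise. For good $j$, let $Z^j$ be the closure of $F\cap\{2^{j-1}\leq t\leq2^j\}$. It is compact by Lemma~\ref{local}(a), and it has positive measure because $F$ is increasing and $a(2^j)>0$. For bad $j$, let $Z^j:=\emptyset$. Set
$$K^j:=\co(Z^1\cup\dots\cup Z^j)+[0,\infty)e.$$
Everything except (ii) is immediate.

The set $F_{\leq2^j}\setminus K^j$ is empty if no index up to $j$ is bad. Otherwise it is contained in $F_{\leq2^i}$, where $i\leq j$ is the last bad index. Its volume is then at most $d_i/\eta\leq d_j/\eta$.

To bound $(K^j\setminus F)_{\leq2^j}$, we may assume that there is a last good index $k\leq j$. Let $P$ be the closed convex hull of $F_{\leq2^k}$. Since $F$ is increasing, the sections of $P$ increase up to height $2^k$. Thus $K^j_t\subset P_{\min\{t,2^k\}}$ for all $t$. If $k=j$, Lemma~\ref{local}(a) gives the required bound.

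If $k<j$, then $j$ is bad. Let $\theta>0$ be the width of $P$ in direction $e$. As $P$ contains a cone of height $\theta$ over its top section,
$$\frac\theta{n+1}|P_{2^k}|\leq|P|\leq2a(2^k)\leq2\theta|F_{2^k}|.$$
Since $a(2^j)\geq2^{j-1}|F_{2^k}|$, it follows that
$$|K^j_{\leq2^j}|\leq2^j|P_{2^k}|\leq4(n+1)a(2^j)\leq4(n+1)d_j/\eta.$$
The second statement in (ii) follows from the first by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{down}]
We first consider the effect of adding a single point.

\begin{clm}
Let $X\subset\{t\leq\sigma\}$ be compact and convex with $X_\sigma\neq\emptyset$. Let $z$ have height $\sigma$, and put $X':=\co(X\cup\{z\})$. Then $|X'_t\setminus X_t|/(\sigma-t)^{n-1}$ is convex on $(-\infty,\sigma)$.
\end{clm}

\begin{proof}[Proof of Claim]
We may assume that $z\notin X$. After a rigid motion of $\R^n$, we may also assume that $0\in X_\sigma$ and $z=(r,0,\dots,0,\sigma)$ with $r>0$. For $\xi\in\R^{n-1}$ consider the plane
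$$\Pi_\xi:=\{(u,(\sigma-t)\xi,t):u,t\in\R\},$$
with coordinates $(u,t)$. As $z\in\Pi_\xi$, we have $X'\cap\Pi_\xi=\co((X\cap\Pi_\xi)\cup\{z\})$. Let $w_\xi(t)$ be the length of the section of $(X'\setminus X)\cap\Pi_\xi$ at height $t$. By Fubini's theorem,
$$|X'_t\setminus X_t|=(\sigma-t)^{n-1}\int_{\R^{n-1}}w_\xi(t)\,d\xi\qquad(t<\sigma).$$
So it suffices to show that each $w_\xi$ is convex on $(-\infty,\sigma)$.

Write $X\cap\Pi_\xi=\{(u,t):t_0\leq t\leq\sigma,\ \alpha(t)\leq u\leq\beta(t)\}$, with $\alpha$ convex, $\beta$ concave, and $\alpha(\sigma)\leq0\leq\beta(\sigma)<r$. If $t_0=\sigma$, then $w_\xi=0$. Otherwise $(r-\beta(t))/(\sigma-t)$ attains its minimum over $[t_0,\sigma)$ at some $t_1$. The affine function $b$ with $b(t_1)=\beta(t_1)$ and $b(\sigma)=r$ then satisfies $b\geq\beta$. Taking the convex hull with $z$ leaves $\alpha$ unchanged, leaves $\beta$ unchanged on $[t_0,t_1]$, and replaces $\beta$ by $b$ on $[t_1,\sigma]$. Thus $w_\xi$ vanishes on $(-\infty,t_1]$. On $[t_1,\sigma)$ it equals $b-\beta$, which is convex, nonnegative, and zero at $t_1$. Hence $w_\xi$ is convex.
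\end{proof}

If $K_\sigma=\emptyset$, then $K'\subset\{t\geq\sigma\}$ and there is nothing to prove. Otherwise, let $(z_i)_{i\geq1}$ be dense in $K'_\sigma\times\{\sigma\}$, and let $X^i:=\co(K_{\leq\sigma}\cup\{z_1,\dots,z_i\})$. Applying the claim $i$ times and adding, we see that $|X^i_t\setminus K_t|/(\sigma-t)^{n-1}$ is convex.

A point of $K'$ of height $t<\sigma$ lies in $K$, or on a segment from $K_{\leq\sigma}$ to $\co(Z)$. Such a segment meets $K'_\sigma\times\{\sigma\}$. It follows that the convex set $\bigcup_iX^i_t$ is dense in $K'_t$, so that $|X^i_t|\to|K'_t|$. Therefore $\varphi$ is convex.

Since $\varphi(0)=0$, the ratio $\varphi(t)/t$ is nondecreasing on $(0,\sigma)$. For $0<t\leq\sigma/4\leq s\leq\sigma/2$ this gives $|K'_t\setminus K_t|\leq2^{n-1}(4t/\sigma)|K'_s\setminus K_s|$. Averaging over $s$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{up}]
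Consider the closed half-spaces that contain $K$ and whose boundary meets $K_{\leq\sigma}$. Their intersection equals that of a countable subfamily $U_1,U_2,\dots$. Set $L':=L\cap\bigcap_iU_i$. This set is closed and convex. It contains $K$, hence an upward ray, so it is increasing.

Let $z\notin K$ have height at most $\sigma$. The segment from the given interior point to $z$ leaves $K$ at a point of $K_{\leq\sigma}$, and a supporting half-space at that point excludes $z$. Thus $L'_{\leq\sigma}=K_{\leq\sigma}$.

The set $L\setminus L'$ is the disjoint union of the sets $V^i:=(L\cap U_1\cap\dots\cap U_{i-1})\setminus U_i$. Choose $z_i\in K\cap\partial U_i$ of height $\tau\leq\sigma$. The point $z_i$ lies in $L$ and in all the half-spaces, so every homothety with centre $z_i$ and ratio in $(0,1]$ maps $V^i$ into itself. For $\sigma<s<t$ we deduce that
$$|V^i_s|\geq\left(\frac{s-\tau}{t-\tau}\right)^n|V^i_t|\geq\left(\frac{s-\sigma}{t-\sigma}\right)^n|V^i_t|.$$
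Summing over $i$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{translation}(i)}\label{sec:translation}

\begin{proof}[Proof of Theorem~\ref{translation}(i)]
The hypothesis says that $q>n-1$. We can therefore fix $\rho=\rho_{n,p}\geq8$ such that
\begin{equation}\label{rho}
\big(1+n(4\rho)^n\big)\rho^{-q-1}\leq\tfrac12.
\end{equation}
Implied constants now depend on $n,\lambda,p$. By the truncation \eqref{trunc} and scaling, we may assume that $\operatorname{ess\,sup}f=1$. Then $|F_t|=|G_t|$ is zero for $t<1$ and positive for $t>1$. We are free to translate $f$ and $g$ independently, translating $h$ accordingly. For $j\geq1$ put
$$b_j:=|(F\triangle G)_{\leq\rho^j}|\leq2a(\rho^j),\qquad\epsilon_j:=\sqrt{a(\rho^j)d(\rho^j)}.$$
If Lemma~\ref{local} does not apply at $s=\rho^j$, then $a(\rho^j)=O(\epsilon_j)$.

\begin{clm}
After translating $f$ and $g$, we have $0\in F_{\rho/2}\cap G_{\rho/2}$ and $b_1=O(\epsilon_1)$.
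\end{clm}

\begin{proof}[Proof of Claim]
If $a(\rho)=O(\epsilon_1)$, any translations with $0\in F_{\rho/2}\cap G_{\rho/2}$ will do. So suppose that Lemma~\ref{local}(b) applies at $s=\rho$, and translate $g$ so that $v=0$. Then $b_1\leq|P\setminus F|+|P\setminus G|=O(\epsilon_1)$. If $F_{\rho/2}$ meets $G_{\rho/2}$, we move a common point to the origin.

If it does not, then $P_{\leq\rho/2}\subset(P\setminus F)\cup(P\setminus G)$. The homothety of ratio $1/4$ centred at a point of $P$ of height $2$ maps $P$ into $P_{\leq\rho/2}$. Hence $a(\rho)\leq|P|\leq4^{n+1}|P_{\leq\rho/2}|=O(\epsilon_1)$, and we are back in the first case.
\end{proof}

We keep these translations for the rest of the proof.

\begin{clm}
For all $j\geq1$ we have $b_{j+1}\leq\big(1+n(4\rho)^n\big)b_j+O(\epsilon_{j+1})$.
\end{clm}

\begin{proof}[Proof of Claim]
Put $s:=\rho^j$. We may assume that Lemma~\ref{local}(b) applies at height $\rho s$, giving $P$ and $v$. The set $D:=P\triangle(P+v)$ differs from $(F\triangle G)_{\leq\rho s}$ by a set of volume $O(\epsilon_{j+1})$. It is thus enough to show that $|D|\leq(1+n(4\rho)^n)|D_{\leq s}|$, and we may assume that $v\neq0$.

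For $s/2\leq t\leq\rho s$ we have $0\in F_t\cap G_t\subset P_t\cap(P_t+v)$, so Lemma~\ref{chord} applies to $P_t$. Let $3s/4\leq t\leq s\leq t'\leq\rho s$. Since $(0,s/2)\in P$, the section $P_t$ contains a dilate of $P_{t'}$ with ratio $\frac{t-s/2}{t'-s/2}\geq\frac1{4\rho}$. Therefore
$$|D_{t'}|\leq2|v|\,|\pi_vP_{t'}|\leq2(4\rho)^{n-1}|v|\,|\pi_vP_t|\leq n(4\rho)^{n-1}|D_t|.$$
Averaging over $t$ and integrating over $t'$ gives $|D\setminus D_{\leq s}|\leq n(4\rho)^n|D_{\leq s}|$.
\end{proof}

Let $\Sigma:=\sum_{j\geq1}q\rho^{-j(q+1)}b_j$, which is finite by Lemma~\ref{sum}. The two claims, \eqref{rho}, the Cauchy-Schwarz inequality and Lemma~\ref{sum} give
$$\Sigma\leq\tfrac12\Sigma+O\Big(\sum_{j\geq1}q\rho^{-j(q+1)}\epsilon_j\Big)\leq\tfrac12\Sigma+O\big(\sqrt\delta\big)\int f.$$
Finally, $\int|f-g|=\mu(F\triangle G)\leq\rho^{q+1}\Sigma$, and the result follows.
\end{proof}

\section{Sharpness}\label{sec:examples}

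In each construction we specify increasing sets satisfying \eqref{incl}, and take the functions they define as in Section~\ref{sec:notation}.

\subsection{Many spikes: Proof of Theorem~\ref{failure}}

We stack many truncated affine copies of $x\mapsto\|x\|_\infty^{-n}$. They have comparable masses, but each is much thinner than the previous one in the first coordinate.

\begin{proof}[Proof of Theorem~\ref{failure}]
By monotonicity, it suffices to construct a $(\lambda,-1/n)$-triple and to bound $\dist_{-1}(f)$ from below. So lifts are taken with $q=n$. Fix $\Lambda\geq2$ and an integer $N$, both large in terms of $n,\lambda,\varepsilon$. Then let $\kappa\in(0,1/\Lambda)$ be small in terms of all these. For $1\leq i\leq N$ put
$$Q_i:=[0,\kappa^i]\times[0,\Lambda^{-i}]^{n-1},\qquad\tau_i:=|Q_i|^{1/n},$$
and put $\tau_0:=\infty$. Then $\Lambda Q_{i+1}\subset Q_i$ and $\Lambda\tau_{i+1}<\tau_i$. Define increasing sets by
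\begin{align*}
F_t&:=\min\{t/\tau_i,\Lambda\}\,Q_i&&\text{for }\tau_i\leq t<\tau_{i-1},\\
H_t&:=\min\{1+t/\tau_i,\Lambda\}\,Q_i&&\text{for }\lambda\tau_i\leq t<\lambda\tau_{i-1},
\end{align*}
with all lower sections empty.

Suppose that $t=\lambda t_1+(1-\lambda)t_2\in[\lambda\tau_i,\lambda\tau_{i-1})$ with $t_1,t_2>0$. For $k=1,2$ we have $t_k\leq t/\lambda<\tau_{i-1}$, so $F_{t_k}\subset\min\{1+t_k/\tau_i,\Lambda\}Q_i$. This factor is concave in $t_k$, which proves $\lambda F+(1-\lambda)F\subset H$.

The heights in $[\tau_i,\Lambda\tau_i]$ contribute exactly $n\log\Lambda$ to $\mu(F)$, and those in $[\Lambda\tau_i,\tau_{i-1})$ contribute at most $1$. Thus
$$Nn\log\Lambda\leq\int f\leq N(n\log\Lambda+1).$$
On the other hand,
$$\int h\leq N\int_\lambda^\infty\min\{1+u,\Lambda\}^n\,nu^{-n-1}\,du\leq N\big(n\log\Lambda+O_{n,\lambda}(1)\big).$$
The deficit is therefore $O_{n,\lambda}(1/\log\Lambda)$, which is at most $\varepsilon$.

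Let $\ell$ be $(-1)$-concave. We may assume that $\int\ell\leq2\int f$, since otherwise $\int|f-\ell|\geq\int f$. Put
$$y_i:=(\Lambda\tau_i)^{-n},\qquad X^i:=\{\ell\geq y_i\}\cap\Lambda Q_i,$$
and say that $i$ is \emph{captured} if $|X^i|\geq|Q_i|$.

\begin{clm}
If $\kappa$ is small enough, at most one index is captured.
\end{clm}

\begin{proof}[Proof of Claim]
Suppose that $j<i$ are both captured. By Fubini's theorem, the convex set $X^i$ has a section orthogonal to the first axis of $(n-1)$-dimensional measure at least $\Lambda^{-i(n-1)-1}$. Similarly, $X^j$ contains a segment parallel to that axis of length at least $\kappa^j\Lambda^{1-n}$.

Let $y_j\leq y\leq y_i/2$ and $\theta:=y_j/(2y)\leq1/2$. Then $(1-\theta)/y_i+\theta/y_j\leq1/y$. Since $1/\ell$ is convex, $\{\ell\geq y\}\supset(1-\theta)X^i+\theta X^j$. Using $y_j\kappa^j\geq\Lambda^{-n}$, we find
$$|\{\ell\geq y\}|\geq2^{1-n}\Lambda^{-i(n-1)-1}\cdot\frac{y_j}{2y}\,\kappa^j\Lambda^{1-n}\geq\frac cy,$$
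where $c=c_{n,\Lambda,N}>0$ does not depend on $\kappa$. As $y_i/y_j\geq1/\kappa$, integrating over $y$ gives $\int\ell\geq c\log\frac1{2\kappa}$. For small $\kappa$ this contradicts $\int\ell\leq2N(n\log\Lambda+1)$.
\end{proof}

Now write
$$\int\min\{f,\ell\}=\int_0^\infty|F_t\cap\{\ell\geq t^{-n}\}|\,nt^{-n-1}\,dt.$$
For $t\in[\tau_i,\Lambda\tau_i]$ the set in the integrand lies in $X^i$. If $i$ is not captured, these heights therefore contribute at most $|Q_i|\tau_i^{-n}=1$. By the claim,
$$\int\min\{f,\ell\}\leq n\log\Lambda+2N\leq\Big(\frac1N+\frac2{n\log\Lambda}\Big)\int f\leq\varepsilon\int f.$$
Hence $\int|f-\ell|\geq(1-\varepsilon)\int f$.
\end{proof}

\subsection{A jump in the slope: Proof of Proposition~\ref{lower}}

Here the lift fails to be convex at a single height. Repairing it from below costs $I(T_1)$, and repairing it from above costs $J(T_2)$.

\begin{proof}[Proof of Proposition~\ref{lower}]
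Recall that $q\leq2n$. First take $f=g=\mathbf 1_A$ and $h=\mathbf 1_{\co(A)}$, with $A=([0,1]\cup[2,3])\times[0,1]^{n-1}$. The level sets of a $p$-concave function are convex, so $\dist_p(f)\geq\inf_{K\text{ convex}}|K\triangle A|>0$. Thus $S_{n,\lambda,p}(R)=\Omega_n(1)$. This settles the case $T_1<8$, in which $m\leq I(8)=O_n(1)$.

Assume that $T_1\geq8$. Write $\bar t:=\min\{t,T_2\}$. For $t\geq1/T_1$ set
$$F_t:=[0,w(t)]\times[0,1+\bar t\,]^{n-1},\qquad w(t):=\begin{cases}t&\text{if }t<1,\\16n\bar t&\text{if }t\geq1,\end{cases}$$
and let the lower sections be empty. Define $H$ in the same way, but with the jump of $w$ at $\lambda$ instead of $1$.

We check that $\lambda F+(1-\lambda)F\subset H$. A point of the sumset of height less than $\lambda$ comes from two points of the convex set $F\cap\{t<1\}$, so it lies in $F\subset H$. For greater heights, note that $F$ lies in the convex set obtained by taking $w=16n\bar t$ throughout, which agrees with $H$ at heights $t\geq\lambda$.

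The function $f$ takes values in $\{0\}\cup[T_2^{-q},T_1^q]$, so a multiple of the triple $(f,f,h)$ is admissible for $S_{n,\lambda,p}(R)$. Moreover,
$$\Delta\leq16n\,2^{n-1}\int_\lambda^1q\,t^{-q}\,dt=O_{n,\lambda}(q).$$
It remains to show that $\mu(K\triangle F)=\Omega_n(qm)$ for every convex set $K$. Call a height $t\in[1/T_1,T_2]$ \emph{accurate} if $|K_t\triangle F_t|\leq\frac12|F_t|$.

\begin{clm}
There are no accurate heights $t_0,t_1,t_2$ with $2t_0\leq t_1<1\leq t_2$.
\end{clm}

\begin{proof}[Proof of Claim]
Suppose there are. Then $K_{t_0}\neq\emptyset$, and $K_{t_2}$ has width at least $8nt_2$ in the first coordinate. By convexity, $K_{t_1}$ contains a homothetic copy of $K_{t_2}$ with ratio $\frac{t_1-t_0}{t_2-t_0}\geq\frac{t_1}{2t_2}$, so its width is at least $4nt_1$. Since $t_1$ is accurate, $K_{t_1}$ also has a section orthogonal to the first axis of measure at least $\frac12(1+t_1)^{n-1}$. Taking cones over this section on both sides, we get
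$$|K_{t_1}|\geq\tfrac1n\cdot4nt_1\cdot\tfrac12(1+t_1)^{n-1}=2|F_{t_1}|,$$
which contradicts the accuracy of $t_1$.
\end{proof}

If no height in $[1,T_2]$ is accurate, then
$$\mu(K\triangle F)\geq\frac q2\int_1^{T_2}t^{n-q-1}\,dt=\frac{qm}2.$$
Otherwise, by the claim, the accurate heights below $1$ lie in an interval $[u,2u]$ with $1/T_1\leq u<1$. Hence
$$\mu(K\triangle F)\geq\frac q2\int_{[1/T_1,1]\setminus[u,2u]}t^{-q}\,dt.$$
As $T_1\geq8$, the domain of integration contains $(2u,4u)$ if $u\leq1/4$, and $(u/2,u)$ otherwise. The integral of $t^{-q}$ over either interval is at least $2^{-2n}$ times its integral over $[u,2u]$. So the right-hand side is $\Omega_n(q)\int_{1/T_1}^1t^{-q}\,dt=\Omega_n(q)I(T_1)=\Omega_n(qm)$.
\end{proof}

\subsection{Drifting level sets: Proof of Theorem~\ref{translation}(ii)}

\begin{proof}[Proof of Theorem~\ref{translation}(ii)]
Here $n\geq2$, and by monotonicity we may take $q=n-1$. Let $0<\varepsilon\leq1$. For $t>0$, write $\bar t:=\min\{t,1\}$ and $u:=\bar t^{\,\varepsilon}$, and set
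\begin{gather*}
F_t:=(0,u]\times(0,\bar t\,]^{n-1},\qquad G_t:=[-u,0)\times(0,\bar t\,]^{n-1},\\
H_t:=\big[-(1-\lambda)\lambda^{-\varepsilon}u,\ \lambda^{1-\varepsilon}u\big]\times(0,\bar t\,]^{n-1}.
\end{gather*}
The sets $F$ and $G$ are convex and are mirror images of each other. So $f$ and $g$ are $p$-concave and equimeasurable. If $t=\lambda t_1+(1-\lambda)t_2$, then $\lambda\bar t_1+(1-\lambda)\bar t_2\leq\bar t$, and in particular $\bar t_1,\bar t_2\leq\bar t/\lambda$. This gives \eqref{incl}. We have $\int f=q/\varepsilon+1\leq2q/\varepsilon$, and the deficit is $\lambda^{-\varepsilon}-1$, which tends to $0$ with $\varepsilon$.

Let $v\in\R^n$. For $t\leq1$ we have $|F_t\setminus(G_t+v)|\geq t^{n-1}\min\{u,|u-v_1|\}$. Changing variables from $t$ to $u$,
\begin{align*}
\int|f(x)-g(x-v)|\,dx=2\mu\big(F\setminus(G+v)\big)&\geq\frac{2q}\varepsilon\int_0^1\min\{u,|u-v_1|\}\,\frac{du}u\\
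&\geq\frac{2q}\varepsilon\int_0^1\min\{1,|u-v_1|\}\,du\geq\frac q{2\varepsilon}\geq\frac14\int f.\qedhere
\end{align*}
\end{proof}

\end{document}
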